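# A power-law loss for successive approximations when only stationary strategies are bounded

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Markov decision processes with countable state space in which every policy satisfies $\|P(f)^t\|\le C\rho^t$ in a weighted supremum norm. For $C=1$, Wessels showed that successive approximations have error $O(\rho^N)$. This fails for every $C>1$: for each $\theta<1-1/C$ we construct a model in which the error, starting from the zero vector, is at least a constant times $N^\theta\rho^N$. The exponent $1-1/C$ is best possible when decisions affect the transitions in only finitely many states and a summability condition holds there. For general models the worst exponent is at most $1-1/(eC)$, and it equals $1-(1+o(1))/C$ as $C\to\infty$.

**1. Introduction.** Let $\mathcal S$ be a countable state space and $\mathcal K$ an arbitrary decision space. Decision $k$ in state $i$ earns $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$. With the remaining probability $1-\sum_jp_{ij}^k\ge 0$ the system fades. A policy $f:\mathcal S\to\mathcal K$ has reward vector $r(f)$ and transition matrix $P(f)$. A strategy is a sequence $s=(f_0,f_1,\dots)$ of policies, and $V$ is the supremum over all strategies of the total expected reward. The successive approximations are $U^Nv$, where
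$$Uv=\sup_fL_fv,\qquad L_fv=r(f)+P(f)v .$$
Suprema and inequalities of vectors are componentwise.

For a positive function $\mu$ on $\mathcal S$, put
$$\|v\|=\sup_i\mu(i)|v(i)|,\qquad \|A\|=\sup_i\mu(i)\sum_j|a_{ij}|\,\mu^{-1}(j).$$
Wessels [10] assumes that $\sup_f\|r(f)\|<\infty$ and that $\|P(f)\|\le\rho<1$ for all $f$. He proves that $U$ is then a contraction with modulus at most $\rho$ on the vectors of finite norm, with fixed point $V$. In his last section he suggests a multistage condition instead, to be checked for all *sequences* of policies.

A fixed policy gives a homogeneous Markov chain, which is much easier to analyse. We therefore ask how much of the rate $\rho^N$ survives under the following hypothesis, in which $0<\rho<1$ and $C\ge1$.

**Assumption S.** $\|P(f)^t\|\le C\rho^t$ for all policies $f$ and all $t\ge0$.

The case $C=1$ is Wessels' assumption. The quantity that governs the error (lemma 2) is
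$$a_N:=\rho^{-N}\sup_{f_0,\dots,f_{N-1}}\|P(f_0)\cdots P(f_{N-1})\| .$$
Call $\inf\{\theta\ge0: a_N=O(N^\theta)\}$ the *exponent* of the model. Let $\gamma(C)$ be the supremum of the exponents of all models that satisfy assumption S with constant $C$.

Multistage conditions on single policies go back to Denardo [2]. Van Nunen and Wessels [6] converted conditions of multistage type into one-stage contraction. Van Hee and Wessels [3] characterized the existence of a suitable weight in terms of the spectral radius. Under assumption S this approach gives every modulus larger than $\rho$, and optimizing the modulus gives $a_N=O(N)$. When $\mathcal S$ and $\mathcal K$ are finite, the growth theory of Sladký [8] and Zijm [11] shows that $a_N$ is bounded. These results leave the whole range $0\le\gamma(C)\le1$ open for $C>1$.

Fractional growth is known in two neighbouring settings. Kornfeld and Kosek [5] showed that the powers of a positive mean ergodic operator on $L^1$ grow with an exponent below 1, which can be arbitrarily close to 1. In our setting the powers of each $P(f)/\rho$ are bounded, and growth can only come from changing the policy. Fractional growth by switching occurs for general finite sets of real matrices (Protasov and Jungers [7], Colbrook and Stepaniants [1]). Our matrices are nonnegative with independently chosen rows, so that stationary strategies are nearly optimal for every discounted criterion.

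We prove that
$$1-\frac1C\le\gamma(C)\le1-\frac1{eC},\qquad \lim_{C\downarrow1}\gamma(C)=0,\qquad\lim_{C\to\infty}C\,(1-\gamma(C))=1 .$$
Section 2 relates $a_N$ to successive approximations. Section 3 gives the example, which works in the ordinary supremum norm. Section 4 contains the upper bounds, including the exact bound $1-1/C$ for a class of models containing the example. Section 5 collects some consequences and what remains open.

**2. Products and operators.** Assumption S is in force in this section and in section 4. We use a similarity transformation, as in Veinott [9]:
$$Q_{ij}^k:=\rho^{-1}\mu(i)\,p_{ij}^k\,\mu^{-1}(j),\qquad \Pi_t(s):=Q(f_0)\cdots Q(f_{t-1}).$$
With $\mathbf 1$ the vector of ones, assumption S reads $Q(f)^t\mathbf 1\le C\mathbf 1$. In particular, the row sums of $Q(f)$ are at most $C$. For $0<q<1$ define
$$W_n=\sup_s\Pi_n(s)\mathbf 1,\qquad H_n=\sup_s\sum_{t<n}\Pi_t(s)\mathbf 1,\qquad G_q=\sup_s\sum_{t\ge0}q^t\,\Pi_t(s)\mathbf 1 .$$
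Then $a_N=\sup_iW_N(i)$. Backward induction, together with monotone convergence in the case of $G_q$, gives
$$W_{n+1}=\sup_fQ(f)W_n,\qquad H_{n+1}=\mathbf 1+\sup_fQ(f)H_n,\qquad G_q=\mathbf 1+q\sup_fQ(f)G_q. \tag{1}$$

The first lemma is a quantitative version of the known passage from stationary strategies to a common weight (compare [3]).

**Lemma 1.** For $0<q<1$ and $\varepsilon>0$ there is a policy $f$ with
$$G_q\le(1+\varepsilon)\sum_{t\ge0}q^tQ(f)^t\mathbf 1 .$$
Consequently $G_q\le\frac C{1-q}\mathbf 1$ and $H_n\le eCn\,\mathbf 1$.

*Proof.* Suppose first that $G_q$ is bounded. By (1), some $f$ satisfies $G_q\le(1+\varepsilon)\mathbf 1+qQ(f)G_q$. Iterate this inequality. The remainder $q^nQ(f)^nG_q$ tends to zero by assumption S, so both bounds on $G_q$ follow.

For every policy $f$ we then have
$$qQ(f)G_q\le G_q-\mathbf 1\le\Big(1-\frac{1-q}C\Big)G_q .$$
Since $G_q\ge\mathbf 1$, it follows that $G_{q'}$ is bounded whenever $q'<q/(1-(1-q)/C)$. Now $G_q$ is certainly bounded for $q<1/C$, and the last statement shows that the supremum of the $q$ with bounded $G_q$ cannot be less than 1. So $G_q$ is bounded for all $q<1$.

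Finally, $H_1=\mathbf 1$. For $n\ge2$, take $q=1-1/n$ in $H_n\le q^{1-n}G_q$. □

**Lemma 2.** Let $\sup_f\|r(f)\|<\infty$ and $\|v\|<\infty$.

a) $\|U^Nv-V\|\le a_N\rho^N\|v-V\|$.

b) If $r(f)=(P(f)-I)\mu^{-1}$ and $v=0$, then equality holds in a) for all $N$.

c) If $v\le V$, then $\|U^Nv-V\|\le C\rho^N\|v-V\|$.

*Proof.* Take $\rho<q<1$. By lemma 1 and (1), the weight $\mu/G_q$ gives an equivalent norm in which every $P(f)$ has norm at most $\rho/q$. By [10], $V$ is therefore the unique fixed point of $U$ of finite norm.

a) Iterate $|Uv-UV|\le\sup_fP(f)|v-V|$ and use (1).

b) Here $Uv+\mu^{-1}=\sup_fP(f)(v+\mu^{-1})$. Hence $V=-\mu^{-1}$ and $(U^N0-V)(i)=\rho^NW_N(i)\mu^{-1}(i)$.

c) Choose $f$ with $L_fV\ge V-\varepsilon\mu^{-1}$. Then
$$V\ge U^Nv\ge L_f^NV-P(f)^N(V-v)\ge V-\Big(\frac{\varepsilon C}{1-\rho}+C\rho^N\|v-V\|\Big)\mu^{-1}.$$
Let $\varepsilon\downarrow0$. □

**3. An example.** For $\mu\equiv1$, the number $\rho^N(\Pi_N(s)\mathbf 1)(i)$ is the probability that the system, started in $i$, is still present at time $N$.

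**Theorem 1.** Let $0<\rho<1$, $C>1$ and $0<\theta<1-1/C$. There are a model, a state $i^*$ and a constant $c>0$ with the following properties.

- Under every stationary strategy and from every state, the probability of survival until time $t$ is at most $C\rho^t$, for all $t$.
- For every $N$, the supremum over all strategies of the probability of survival from $i^*$ until time $N$ is at least $cN^\theta\rho^N$.

One may require either (A) that the decision matters in one state only, or (B) that there are only two decisions. In particular, $\gamma(C)\ge1-1/C$.

*Proof.* Choose $\beta$ with $\theta<\beta<1-1/C$, and put $\xi=\beta/\theta-1$ and $E=1+1/\xi$. Take an integer $M$ so large that $b:=\beta/M$ satisfies
$$\frac{1+bE}{1-\beta}\le C,\qquad \rho(1+b)\le1 .$$
We list the nonzero entries of $Q$ and set $p=\rho Q$. The *weight* of a path is the product of its $Q$-entries.

There are *countdown states* $1,2,\dots,\infty$, in which the decision has no effect, and a state $o$. We put
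$$Q_{x,x-1}=1\quad(2\le x\le\infty),\qquad Q_{x,o}=b\quad(1\le x\le\infty),$$
where $\infty-1=\infty$. The controller chooses the length of a new countdown in one of two ways.

(A) The decisions are $k=M,M+1,\dots$, and $Q^k_{o,k}=M/k$.

(B) There are states $o=o_0,o_1,o_2,\dots$. Put $k_j=\lceil M(1+\xi)^j\rceil$. In $o_j$, one decision leads to $o_{j+1}$ with weight $k_j/k_{j+1}$. The other leads to the countdown state $k_j$ with weight 1.

All row sums of $p$ are at most 1.

*Stationary strategies.* Fix $f$, and put $Y_t=Q(f)^t\mathbf 1$ and $Z_t=\sum_{n<t}Y_n(o)$. In a countdown state,
$$Y_t(x)=Y_{t-1}(x-1)+bY_{t-1}(o),$$
with the first term absent for $x=1$. By induction, for every countdown state $x$ and every finite countdown state $k$,
$$Y_t(x)\le1+bZ_t,\qquad\sum_{n<t}Y_n(k)\le k(1+bZ_t).$$

From $o$, the policy follows a single path until it enters a countdown. The weights of the initial segments of this path before entry sum to at most $E$, since the weight at $o_j$ is $M/k_j\le(1+\xi)^{-j}$. If the path enters a countdown at $k$, it does so with weight $M/k$. Hence
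$$Z_t\le E+M(1+bZ_t)=E+M+\beta Z_t .$$
As $Z_t$ is finite, we obtain
$$Y_t(x)\le1+\frac{b(E+M)}{1-\beta}=\frac{1+bE}{1-\beta}\le C .$$
From each remaining state there is a single transition, of weight at most 1. So $Y_t\le C\mathbf 1$ everywhere, by induction on $t$.

*Arbitrary strategies.* The controller chooses a countdown just long enough to outlast the horizon. For $x\ge M$, one can pass from any countdown state, through $o$, to a countdown state $k'\ge x$ in $d(x)=O(\log x)$ steps and with weight at least $\theta/x$. In (A), take $k'=x$ and $d(x)=2$. In (B), take the first $k_j\ge x$; then $k_j\le(1+\xi)x$ and $d(x)=j+2$.

Choose $x_0\ge M$ such that $d(x)\le x$ for $x\ge x_0$. Define $w(x)=1$ for $0\le x<x_0$, and
$$w(x)=w(x-1)+\frac\theta x\,w(x-d(x))\qquad(x\ge x_0).$$
Induction on $x$, using (1), gives $W_x(k)\ge w(x)$ for all countdown states $k>x$.

The sequence $w$ is nondecreasing, so $w(x)\le(1+1/x)\,w(x-1)$. Thus $w(x)/(x+1)$ is nonincreasing, and $w(x-d(x))\ge(1-d(x)/x)\,w(x-1)$. It follows that
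$$\log\frac{w(x)}{w(x-1)}\ge\frac\theta x-O\Big(\frac{\log x}{x^2}\Big).$$
Summation gives $W_N(\infty)\ge w(N)\ge cN^\theta$. Take $i^*=\infty$. □

**Remark.** Charge a unit cost when the system fades, which is the reward of lemma 2b). Then $V=-\mathbf 1$, and $\|L_f^N0-V\|\le C\rho^N$ for every policy $f$. Yet $(U^N0-V)(i^*)\ge cN^\theta\rho^N$. So the loss occurs with bounded rewards and at one fixed state.

**4. Upper bounds.** In estimating $a_N$ we fix $N$, a strategy $s$ and an initial state $i$. Let $\nu_t$ be row $i$ of $\Pi_t(s)$, and put
$$u(x)=\nu_{N-x}\mathbf 1\qquad(0\le x\le N).$$
Thus $u(N)=1$, and we need bounds on $u(0)$ that do not depend on $s$ and $i$. The next lemma is an analogue for products of the growth bound of Kornfeld and Kosek [5].

**Lemma 3.** Let $B\ge1$ and $n_0\ge1$. If $H_n\le Bn\mathbf 1$ for all $n\ge n_0$, then
$$a_N\le B\,(n_0+1)^{1/B}(N+1)^{1-1/B}\qquad(N\ge n_0-1).$$

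*Proof.* Put $T(x)=u(0)+\dots+u(x)$. For $x\ge n_0-1$,
$$T(x)\le\nu_{N-x}H_{x+1}\le B(x+1)\,u(x).$$
Hence $T(N)\le B(N+1)$, and $T(x-1)\le\big(1-\frac1{B(x+1)}\big)T(x)$ for $x\ge n_0$. Multiplying these inequalities gives
$$u(0)\le T(n_0-1)\le B(N+1)\Big(\frac{n_0+1}{N+2}\Big)^{1/B}. \qquad\square$$

**Theorem 2.**

a) Under assumption S, $a_N\le4C(N+1)^{1-1/(eC)}$ for all $N$.

b) $\gamma(C)\to0$ as $C\downarrow1$.

*Proof.* For a), use lemma 1 and apply lemma 3 with $B=eC$ and $n_0=1$.

For b), fix $\theta\in(0,1)$ and choose $z$ so large that
$$\kappa:=z\int_0^1e^{-zr}(1+\theta r)\,dr=1-e^{-z}+\frac\theta z\big(1-(1+z)e^{-z}\big)>1 .$$
We show that $\gamma(C)\le\theta$ for $C<\kappa$. We may suppose $u(0)>0$, so that all $u(x)$ are positive. Let $x$ minimize $(x+1)^\theta u(x)$. For $0\le t\le x$,
$$u(x-t)\ge\Big(\frac{x+1}{x+1-t}\Big)^\theta u(x)\ge\Big(1+\frac{\theta t}{x+1}\Big)u(x).$$
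By lemma 1, $\sum_{t\le x}q^tu(x-t)\le Cu(x)/(1-q)$. Therefore
$$(1-q)\sum_{t=0}^xq^t\Big(1+\frac{\theta t}{x+1}\Big)\le C\qquad(0<q<1).$$
With $q=1-z/(x+1)$, the left side tends to $\kappa$ as $x\to\infty$. So $x$ is at most some $x_1$ depending only on $\theta$ and $C$. Since row sums are at most $C$, we get $u(0)\le C^xu(x)\le C^{x_1}(N+1)^\theta$. □

The factor $e$ can be removed for a class of models that includes version (A) of the example.

**Theorem 3.** Let assumption S hold. Suppose that the transition probabilities depend on the decision only in a finite set $D$ of states, and that
$$g(j):=\sup_f\sum_{t\ge0}(Q(f)^t\mathbf 1)(j)<\infty\qquad(j\in D).$$
Then the exponent is at most $1-1/C$. For every $C>1$ this bound is best possible in this class.

*Proof.* Letting $q\uparrow1$ in lemma 1 shows that $G_q\uparrow g$ on $D$, and that $H_n\le g$ on $D$ for all $n$. Let $\delta\in(0,1)$. Since $D$ is finite, the same lemma gives one policy $f$ and an integer $m$ with
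$$\sum_{t<m}Q(f)^t\mathbf 1\ge(1-\delta)g\quad\text{on }D .$$

Fix $i$ and $n$, and consider paths from $i$ of length less than $n$. Let $h$ be the total weight of those that avoid $D$. Let $h_j$ be the total weight of those that first meet $D$ at their endpoint $j$. These numbers do not depend on the strategy. Splitting paths at their first visit to $D$ gives
$$(1-\delta)H_n(i)\le h+(1-\delta)\sum_{j\in D}h_j\,g(j)\le\sum_{t<n+m}(Q(f)^t\mathbf 1)(i)\le C(n+m).$$
So lemma 3 applies with every $B>C$.

In version (A) of theorem 1 we have $D=\{o\}$ and $g(o)\le(E+M)/(1-\beta)$. This proves the last assertion. □

For general models we remove the factor $e$ asymptotically. The main step is to show that $H_n$ is at most about $Cn$ at any state where a much longer horizon adds little. The constants must not depend on $C$.

**Lemma 4.** For every $\delta\in(0,1)$ there are $\varepsilon>0$ and a natural number $R$, depending only on $\delta$, such that assumption S implies
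$$(1-\delta)H_n\le Cn\mathbf 1+\varepsilon^{-1}(H_{Rn}-H_n)\qquad(n\ge1).$$

*Proof.* Put $\sigma=\delta/4$, $A=(3/\sigma)^{1/\sigma}$ and $\varepsilon=\sigma/(9A)$. Choose $R$ with $2e^{-\varepsilon R/2}\le\varepsilon^2$. Fix $n$ and $i$. The assertion is immediate at $i$ unless
$$H_n(i)>Cn\quad\text{and}\quad H_{Rn}(i)<(1+\varepsilon)H_n(i),$$
so assume both.

*Discounting.* Let $q=1-\varepsilon/n$, $q'=1-\varepsilon/(2n)$ and $G=G_q$. Since $q\le q'^2$, we have $q^t\le e^{-\varepsilon R/2}q'^t$ for $t\ge Rn$. Lemma 1, applied to $q'$, gives
$$G(i)\le H_{Rn}(i)+e^{-\varepsilon R/2}\,\frac{2Cn}\varepsilon\le(1+2\varepsilon)H_n(i).$$
For $t<n$ we have $q^t\ge1-\varepsilon$, so $G(i)\ge(1-\varepsilon)H_n(i)$. As $(1-\varepsilon)/(1+2\varepsilon)>1-3\varepsilon$, there is also a strategy $s^*$ with
$$\sum_{t<n}q^t(\Pi_t(s^*)\mathbf 1)(i)\ge(1-3\varepsilon)G(i). \tag{2}$$

*An auxiliary process.* A step from state $j$ under decision $k$ has three possible outcomes:

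- it ends the process in *success*, with probability $1/G(j)$;
- it leads to state $l$, with probability $\hat p^k_{jl}=qQ^k_{jl}G(l)/G(j)$;
- it ends the process in *failure*, with the remaining probability $\varphi_j^k$, which is nonnegative by (1).

The factors $G$ telescope. Hence, starting in $i$ and under any strategy $s$,
$$\mathbb P(\text{success at step }t+1)=q^t(\Pi_t(s)\mathbf 1)(i)/G(i). \tag{3}$$
By (2), $s^*$ succeeds within $n$ steps with probability at least $1-3\varepsilon$.

*A stationary strategy that is almost as fast.* We penalize time exponentially, as in the criterion of Howard and Matheson [4], and allow the controller to resign. Put $\Gamma=1/(3\varepsilon)$, $y=A^{1/n}$ and $z=(3A/2)^{1/n}$. Define
$$I_j^k(c)=\frac1{G(j)}+\Gamma\varphi_j^k+\sum_l\hat p^k_{jl}\,c(l),$$
$$c_0\equiv\Gamma,\qquad c_{m+1}(j)=\min\Big\{\Gamma,\ z\inf_kI_j^k(c_m)\Big\}.$$
By induction, $\mathbf 1\le c_{m+1}\le c_m$. Write $c=c_n$. Inserting the decisions of $s^*$ in the recursion gives
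$$c(i)\le z^n(1+3\varepsilon\Gamma)=3A .$$

If $c(j)<\Gamma$, then $c(j)\ge c_{n+1}(j)=z\inf_kI_j^k(c)$. Since $y<z$, we can choose $f(j)$ with $yI_j^{f(j)}(c)\le c(j)$. Define $f$ arbitrarily in the other states.

Run $f$ from $i$, and resign as soon as a state with $c=\Gamma$ is reached. Let $\tau$ be the number of steps taken. Let $\chi=1$ on success, and $\chi=\Gamma$ on failure or resignation. Consider the process that equals $y^tc(X_t)$ while the run continues in state $X_t$, and $y^\tau\chi$ once the run has ended. By the choice of $f$ it is a nonnegative supermartingale. Since $y>1$ and $c\ge\mathbf 1$, the time $\tau$ is finite almost surely, and
$$\mathbb E\big[A^{\tau/n}\chi\big]\le c(i)\le3A .$$
Markov's inequality gives
$$\mathbb P(\chi=\Gamma)\le9A\varepsilon=\sigma,\qquad\mathbb P\big(\tau>(1+\sigma)n\big)\le3A^{-\sigma}=\sigma .$$

Never resigning can only increase the chance of success. So the stationary strategy given by $f$ succeeds within $(1+\sigma)n$ steps with probability at least $1-2\sigma$. By (3) and assumption S, this probability is at most $(1+\sigma)nC/G(i)$. Therefore
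$$Cn\ge\frac{(1-2\sigma)(1-\varepsilon)}{1+\sigma}H_n(i)\ge(1-\delta)H_n(i). \qquad\square$$

**Theorem 4.** $\displaystyle\lim_{C\to\infty}C\,(1-\gamma(C))=1$.

*Proof.* Theorem 1 gives $C(1-\gamma(C))\le1$. For the other direction, fix integers $d,J\ge2$. Put $\delta=1/d$, take $\varepsilon$ and $R$ from lemma 4, and put $\Lambda=2RdJ$. With $\nu_t$ and $u$ as at the start of this section, define
$$F(x,m)=\nu_{N-x}H_{x+m},\qquad\Phi(x)=F(x,x)\qquad(1\le x\le N,\ m\ge0).$$
The function $F$ is nondecreasing in $m$. By (1), for $x\le x'\le N$,
$$F(x',m)\ge F(x,m)+\sum_{x<y\le x'}u(y). \tag{4}$$
So $\Phi$ is nondecreasing. Moreover $u(0)\le\Phi(1)$, and $\Phi(N)\le2eCN$ by lemma 1.

Let $\Lambda x\le N$ and put $\Delta=\Phi(\Lambda x)-\Phi(x)$. For an integer $y$ with $dx\le y\le Jdx$, take $n=y+x$. Then $n\le(1+\delta)y$ and $Rn\le\Lambda x$, so
$$\nu_{N-y}H_n=F(y,x)\ge\Phi(x),\qquad\nu_{N-y}H_{Rn}\le F(y,\Lambda x)\le\Phi(\Lambda x).$$
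Multiplying the inequality of lemma 4 on the left by $\nu_{N-y}$ yields
$$(1-\delta)\Phi(x)-\Delta/\varepsilon\le(1+\delta)\,C\,y\,u(y).$$
Divide by $y$ and sum over $dx\le y\le Jdx$. The sum of the $1/y$ is at least $\log J$. By (4), the sum of the $u(y)$ is at most $\Delta$. Hence
$$\big((1-\delta)\Phi(x)-\Delta/\varepsilon\big)\log J\le(1+\delta)\,C\Delta ,$$
which is trivially true if the left side is negative. Rearranging,
$$\Phi(\Lambda x)\ge(1+\eta)\Phi(x),\qquad\eta:=\frac{(1-\delta)\log J}{(1+\delta)C+\varepsilon^{-1}\log J}.$$

Apply this for $x=1,\Lambda,\Lambda^2,\dots$, in all $\lfloor\log N/\log\Lambda\rfloor$ times. We obtain
$$a_N\le2e(1+\eta)\,C\,N^{\,1-\log(1+\eta)/\log\Lambda}.$$
Since $\varepsilon$ and $\Lambda$ do not depend on $C$,
$$\liminf_{C\to\infty}C(1-\gamma(C))\ge\frac{1-\delta}{1+\delta}\cdot\frac{\log J}{\log(2RdJ)} .$$
Let $J\to\infty$, and then $d\to\infty$. □

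**5. Extensions and remarks.** The algorithm of [10] starts from a vector with $v_0\le Uv_0$, and hence $v_0\le V$. By lemma 2c), exact iteration from such a vector keeps the rate $\rho^N$ under assumption S. Theorem 1 shows that this is not true for arbitrary starting vectors.

The upper bounds cannot be obtained from the contraction estimate by optimizing the weight. In the example, let $w$ be a positive vector with $P(f)w\le(\rho/q)w$ for all $f$. The row of state $\infty$ forces $q<1$ and $w(\infty)/w(o)\ge bq/(1-q)$. The resulting bound on $a_N$ is $q^{-N}\sup w/\inf w$, which is at least $bq^{1-N}/(1-q)\ge bN$. So this method gives exponent 1 at best, even if a new weight is chosen for each $N$.

The strategy in theorem 1 depends on the horizon, but a single strategy suffices along a subsequence. The weight of the path that stays in state $\infty$ is always 1. During each time interval $[2^j,2^{j+1})$, use a nearly best strategy for horizon $2^j$. The survival probability is then at least a constant times $N^\theta\rho^N$ at every $N=2^{j+1}$.

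Lemma 1 and section 4 concern only the matrices $Q(f)$, so they also hold for $\rho=1$. Suppose that $\mathbb E_i\,\mu^{-1}(X_t)\le C\mu^{-1}(i)$ for all $i$, all $t$ and all stationary strategies. Then every strategy satisfies
$$\mathbb E_i\,\mu^{-1}(X_N)\le4C(N+1)^{1-1/(eC)}\mu^{-1}(i).$$
This is $o(N)$, as needed to discard a terminal term of finite norm under the average reward criterion.

We have not determined $\gamma(C)$ for a fixed $C>1$. By theorem 3, a model with exponent above $1-1/C$ would need infinitely many states in which the decision affects the transitions, or an infinite value of $g$ at one of them.
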